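# Strong Memorization of Every Degree with One Scalar Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayram, Belabbas and Başar showed that the controls of a neural ODE that memorize $q$ samples form a Banach submanifold, under a transversality assumption called strong memorization of degree $q$. We ask how many control parameters this assumption requires, and how exact Tuning without Forgetting can be. A model whose vector field can be switched off needs at least one parameter per scalar label. In contrast, in every dimension $n\ge3$ we construct a smooth autonomous model with a single scalar control that interpolates all finite data sets with distinct inputs and distinct targets, and has no singular control for any of them. Through each of its points, every memorization set of this model contains an affine subspace on which any further sample can be learned. One straight step therefore learns a new sample and forgets nothing along the way. We also show that, under a two-sample nonsingularity condition, no model allows this subspace to be the whole tangent space.

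## 1 Introduction

Training a neural ODE $\dot x=f(x,u)$, with $x\in\mathbb R^n$ and $u(t)\in\mathbb R^p$, is a simultaneous steering problem. One looks for a single control $u$ whose time-one flow $\varphi(u,\cdot)$ satisfies

$$R\,\varphi(u,x^i)=y^i,\qquad i=1,\dots,q, \tag{1}$$

where $R$ is a readout map. Tuning without Forgetting (TwF) [2] imposes these equations one at a time, using updates that preserve the earlier equations to first order.

The work [1] gives TwF a geometric basis. It proves that the solutions of (1) form a Banach submanifold if the model has the *strong memorization property of degree $q$*, meaning that the $q$ constraints are solvable and transversal for all data. It then argues that updates tangent to this submanifold preserve the old outputs exactly. No model with strong memorization is exhibited there. Two questions remain. Must $p$ grow with $q$? And can a finite update really learn a new sample with no forgetting?

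Solvability alone needs few controls. Five suffice for all $q$ [3], and so do two generic ones [4, 5]. These models are driftless, and Proposition 1 below shows that they lose transversality once $q$ is large. Other results show that generic smooth controls of a strongly accessible analytic system are nonsingular [6], or describe the singular controls of generic systems [7]. They do not eliminate singular controls. Bracket generation by itself does not even guarantee one regular value [8]. Nondegeneracy estimates for residual networks, such as those in [9], are local and use a width that grows with $q$.

Exact preservation is known for models that are linear in their parameters [10]. A neural ODE can imitate such a model by freezing its input and writing into spare coordinates. The assumptions of [1] exclude this device, because they concern every point and every direction of the state space. To our knowledge, no model was known to have strong memorization of every degree.

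We obtain three results.

- For each $n\ge3$, a fixed model $\dot x=\omega+u\,g(x)$ with $p=1$ has linearized controllability at every point and strong memorization of every degree. The conclusion of [1, Theorem 1] thus holds for all data, with the smallest possible number of controls.
- In the same model, starting from any control, a new sample can be learned by one step along a line on which all old outputs are constant.
- Every model that is nonsingular for pairs of samples on a third of its horizon has tangent steps that forget at second order. Exact TwF by straight steps must therefore select special tangent directions.

The construction stores a countable family of vector fields in one smooth field, an idea used by Maiorov and Pinkus [11] for activation functions. It relies on the fact that orbits of smooth fields can be larger than their Lie brackets indicate [12]. We pass from approximate to exact steering by a standard degree argument, used for instance in [13]. The main difficulty is that the samples share no clock: one scalar signal must address each of them separately, wherever the others are.

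Section 2 fixes notation and Section 3 states the results. The proofs occupy Section 4, and Section 5 lists what remains open.

## 2 Preliminaries

Let $\mathcal V=L^\infty([0,1],\mathbb R^p)$. A *model* is a system

$$\dot x(t)=f(x(t),u(t)),\qquad x(t)\in\mathbb R^n,\quad u\in\mathcal V, \tag{2}$$

where $f$ is smooth and $\partial_xf$ is bounded on $\mathbb R^n\times K$ for each compact $K$. Its flow from time $s$ to time $t$ is denoted by $\varphi_{s,t}(u,\cdot)$, and $\varphi=\varphi_{0,1}$. The flow is a diffeomorphism of $\mathbb R^n$ and depends smoothly on $(u,x)$. We write $d$ for the derivative in $u$ and $D$ for the derivative in $x$.

The readout $R:\mathbb R^n\to\mathbb R^{n_o}$ is linear and onto. Inputs of lower dimension are padded with zeros as in [1], so we regard all inputs as points of $\mathbb R^n$. A data set $\{(x^i,y^i)\}_{i=1}^q$ is *admissible* if the inputs are distinct and, when $n_o=n$, the labels are distinct too. The last condition is necessary for (1), since flows are injective. Put

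$$U(x,y)=\{u\in\mathcal V: R\,\varphi(u,x)=y\}.$$

The assumptions of [1] are the following.

- **(A1)** The $q$-fold copies of the fields $f(\cdot,u)$ are bracket-generating at all $q$-tuples of distinct points.
- **(A2)** *Linearized controllability:* $d\varphi(u,x^i)$ is onto $\mathbb R^n$ for all $u\in U(x^i,y^i)$.
- **(A3)** *Strong memorization of degree $q$:* for every admissible data set of size $q$, the sets $U(x^i,y^i)$ have a common point and meet transversally.

We read transversality in the sense used in the proof of [1, Theorem 1]: at each common point $u$, the intersection of the spaces $\ker\big(R\,d\varphi(u,x^i)\big)$ has codimension $qn_o$. That proof uses (A1) only to obtain a common point, which (A3) already provides.

**Definition 1 (Nonsingular model).** A model is *nonsingular of degree $q$ on the horizon $T\le1$* if, for every $u\in\mathcal V$ and all distinct $x^1,\dots,x^q\in\mathbb R^n$, the map

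$$v\longmapsto\big(d\varphi_{0,T}(u,x^i)\,v\big)_{i=1}^q$$

sends $\mathcal V$ onto $(\mathbb R^n)^q$.

This property passes to smaller degrees and longer horizons. It implies (A2) and the transversality in (A3) for every readout. By the submersion theorem, it makes each nonempty set $\bigcap_{i\le q}U(x^i,y^i)$ a Banach submanifold of codimension $qn_o$.

## 3 Main Results

### 3.1 The Number of Controls

We begin with an elementary obstruction.

**Proposition 1.** *Suppose that $f(\cdot,u_0)\equiv0$ for some $u_0\in\mathbb R^p$. Then (A3) implies $p\ge qn_o$.*

*Proof.* The constant control $u_0$ memorizes the admissible data $y^i=Rx^i$. At this control,

$$d\varphi(u_0,x^i)\,v=\partial_uf(x^i,u_0)\int_0^1v\,dt.$$

All $q$ kernels contain the space of controls with mean zero, which has codimension $p$. ∎

This covers all driftless models and the model $\dot x=\tanh(Ux+b)$ discussed in [1]. Our main theorem shows that a constant drift can remove all dependence on $q$.

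**Theorem 1 (Main Theorem).** *Let $n\ge3$. There are $\omega\in\mathbb R^n$ and a smooth vector field $g$, bounded together with each of its derivatives, such that the model*

$$\dot x=\omega+u(t)\,g(x),\qquad u(t)\in\mathbb R, \tag{3}$$

*has the following property. To every $u\in\mathcal V$ and every finite set $\mathcal X\subset\mathbb R^n$, possibly empty, one can assign a closed linear subspace $\mathcal N(u,\mathcal X)\subset\mathcal V$ such that:*

1. *For all $v\in\mathcal N(u,\mathcal X)$ and $x'\in\mathcal X$, we have $\varphi(u+v,x')=\varphi(u,x')$. Moreover, $\mathcal N(u+v,\mathcal X)=\mathcal N(u,\mathcal X)$.*
2. *For every $x\notin\mathcal X$, the map $d\varphi(u,x)$ sends the elements of $\mathcal N(u,\mathcal X)$ supported in $[0,\frac13]$ onto $\mathbb R^n$.*
3. *For every $x\notin\mathcal X$ and every $\bar y\notin\varphi(u,\mathcal X)$, some smooth $v\in\mathcal N(u,\mathcal X)$ satisfies $\varphi(u+v,x)=\bar y$.*

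The proof is given in Section 4. The excluded targets in part 3 are exactly those forbidden by injectivity of the flow.

**Corollary 1.** *The model (3) is nonsingular of every degree on the horizon $\frac13$. For every readout and every $q$, it satisfies (A2) and (A3). For every admissible data set, the memorizing controls form a nonempty Banach submanifold of codimension $qn_o$, and they are the only critical points of the loss $\sum_i\|R\varphi(u,x^i)-y^i\|^2$.*

*Proof.* Fix $i$ and apply parts 1 and 2 with $\mathcal X=\{x^k:k\ne i\}$ and $x=x^i$. We obtain variations supported in $[0,\frac13]$ that move the $i$th end point in any direction and fix the others. Since $D\varphi_{1/3,1}$ is invertible, the same is true at time $\frac13$. Summing over $i$ gives nonsingularity.

For admissible data, choose distinct points $\bar y^i\in R^{-1}(y^i)$. Parts 1 and 3 allow us to reach them one at a time, so a memorizing control exists. Finally, at a critical point of the loss, the residual is orthogonal to the range of a surjective map and hence vanishes. ∎

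The model (3) does not satisfy (A1), because $g$ vanishes on an open set.

### 3.2 Exact Tuning without Forgetting

The next statement provides an update that meets the exact definition of TwF in [1] and reduces the new loss to zero.

**Corollary 2.** *Let $\{(x^i,y^i)\}_{i=1}^{j+1}$ be admissible, and let $u$ be any control of (3) that memorizes the first $j$ pairs. There is a smooth $\delta u$ such that*

$$u+h\,\delta u\in\bigcap_{i=1}^{j}U(x^i,y^i)\quad\text{for all }h\in\mathbb R,\qquad u+\delta u\in U(x^{j+1},y^{j+1}).$$

*Proof.* Let $\mathcal X=\{x^1,\dots,x^j\}$. By admissibility, $R^{-1}(y^{j+1})$ contains a point $\bar y\notin\varphi(u,\mathcal X)$. Take $\delta u$ from part 3, and apply part 1 to $h\,\delta u$. ∎

**Remark 1.** The proof of Theorem 1 uses only integrability of $u$, so it also applies in $L^2$. There one can project the gradient of the new sample's loss orthogonally onto $\mathcal N(u,\mathcal X)$. By part 2, this projection is nonzero as long as that loss is positive. By part 1, it causes no forgetting at any step size, and the projector stays the same throughout the iteration.

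In [1], exact preservation is asserted for every update in the tangent space of the memorization set. For finite steps, this is false in (3) and in every model with comparable nonsingularity.

**Theorem 2.** *Let a model (2), with any $n$ and $p$, be nonsingular of degree $2$ on the horizon $\frac13$. For every $u\in\mathcal V$, there is a dense set of points $x$ for which some $\delta u\in\ker d\varphi(u,x)$ satisfies*

$$\lim_{h\to0}\frac{\varphi(u+h\,\delta u,x)-\varphi(u,x)}{h^2}\ne0.$$

## 4 Proof of the Main Theorem

*Overview of the proof.* The drift carries every sample through a sequence of thin disjoint regions, called gates. Each gate is cut into infinitely many slices. Within a slice, the control moves the sample along a single vector field, so its effect is determined by one linear functional of $u$. The subspace $\mathcal N$ is the common kernel of the functionals that affect the old samples.

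We choose the slices so that different slices, or different arrival times, give independent functionals. Samples that enter a gate at the same time are separated by fields of small support. A new sample can then be moved across a gate without disturbing the old outputs. Two consecutive gates provide all first-order directions, and gates that extend along each coordinate axis provide all targets.

Throughout, $\tau=1/(2n+14)$ and $e_1,\dots,e_n$ is the standard basis.

### 4.1 Construction of the Model

**Lemma 1 (Gates).** *There exist $\omega\in\mathbb R^n$, $\eta\in(0,\tau)$ and sets $\Sigma_\alpha$, $\alpha=1,2,\dots$, with the following properties. Each $\Sigma_\alpha$ is a relatively open convex subset of an affine hyperplane with direction space $H_\alpha$, and:*

- **(G1)** *$\omega\notin H_\alpha$, and the spaces $H_\alpha$ are pairwise distinct.*
- **(G2)** *The gates $G_\alpha=\Sigma_\alpha+[0,\eta]\,\omega$ are at mutual distance at least $1/(3n)$.*
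- **(G3)** *Each gate has a type $k\in\{1,\dots,n\}$ with $\Sigma_\alpha+\mathbb Re_k=\Sigma_\alpha$. For every $x$ and $k$, the segment $x+[0,\tau]\,\omega$ meets some $\Sigma_\alpha$ of type $k$.*

*Proof.* Enumerate as $L_1,L_2,\dots$ the distinct lines

$$\tfrac kn(1,\dots,1)+a+\mathbb Re_k,\qquad a\in\mathbb Z^n,\quad 1\le k\le n,$$

and call $k$ the type of the line. Distinct lines of the same type are at distance at least $1$. For types $k\ne l$, there is a coordinate other than $k$ and $l$, because $n\ge3$. This coordinate is constant on both lines, and its two values differ by at least $1/n$. Thus all mutual distances are at least $1/n$.

Fix a unit vector $\omega_0$ with rationally independent coordinates. There is $c\in(0,1)$ such that, for each $k$, infinitely many unit vectors $\nu\perp e_k$ satisfy $\nu\cdot\omega_0>c$. Choose such a vector $\nu_\alpha$ for each line according to its type, with all choices distinct. The spaces $H_\alpha=\nu_\alpha^\perp$ are distinct and do not contain $\omega_0$. Set $r=1/(6n)$ and

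$$\Sigma_\alpha=\{z\in L_\alpha+H_\alpha:\operatorname{dist}(z,L_\alpha)<r\}.$$

If $\operatorname{dist}(x,L_\alpha)<cr/2$, then $x+t\omega_0\in\Sigma_\alpha$ for some $|t|<r/2$.

By Kronecker's theorem, every forward orbit in the direction $\omega_0$ is dense in $\mathbb R^n/\mathbb Z^n$. By compactness of the torus, there is $\Lambda>0$ such that every segment $x+[0,\Lambda]\,\omega_0$ comes closer than $cr/2$ to a line of each type. Hence every segment $x+[0,\Lambda+2]\,\omega_0$ meets a set $\Sigma_\alpha$ of each type.

Put $\omega=(\Lambda+2)\omega_0/\tau$ and $\eta=r/|\omega|<\tau$. Then (G1) and (G3) hold. Each $G_\alpha$ lies within $2r=1/(3n)$ of $L_\alpha$, which gives (G2). ∎

For each $\alpha$, we use the coordinates $x=z+\theta\omega$, with $z\in L_\alpha+H_\alpha$ and $\theta\in\mathbb R$.

Choose a countable family of functions $\chi\in C_c^\infty(\Sigma_\alpha)$ such that, for each $z\in\Sigma_\alpha$ and each neighborhood of $z$, some $\chi$ is supported in that neighborhood and has $\chi(z)=1$. Let $\mathcal Z_\alpha$ consist of the fields $\chi\,\xi$, where $\xi$ runs through a basis of $H_\alpha$. Let $Z_{\alpha,1},Z_{\alpha,2},\dots$ list every element of $\mathcal Z_\alpha$ infinitely often.

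Put $\theta_m=\eta(1-2^{-m})$ for $m\ge0$, and $I_m=(\theta_{m-1},\theta_m)$ for $m\ge1$. Define

$$\psi_{\alpha,m}(\theta)=\varepsilon_{\alpha,m}\exp\Big(-\frac{\alpha}{\theta-\theta_{m-1}}-\frac{\alpha}{\theta_m-\theta}\Big)\quad\text{for }\theta\in I_m,$$

and $\psi_{\alpha,m}=0$ elsewhere. The field

$$g_{\alpha,m}(z+\theta\omega)=\psi_{\alpha,m}(\theta)\,Z_{\alpha,m}(z)$$

is smooth, takes values in $H_\alpha$, and has compact support in $G_\alpha$. Choose $\varepsilon_{\alpha,m}>0$ so that $\|g_{\alpha,m}\|_{C^{\alpha+m}}\le2^{-\alpha-m}$, and set

$$g=\sum_{\alpha,m\ge1}g_{\alpha,m}.$$

The series converges in every $C^k$ norm, so $g$ is smooth with bounded derivatives. Outside the gates, $g=0$ and $Dg=0$. On $G_\alpha$, the vector $g$ and the range of $Dg$ lie in $H_\alpha$. This defines the model (3).

### 4.2 The Subspace $\mathcal N(u,\mathcal X)$

Extend all controls by zero outside $[0,1]$, so that trajectories are defined for all times. Suppose a trajectory lies in $G_\alpha$ at time $t^*$, with coordinate $\theta^*$, and put $s=t^*-\theta^*$. Then, on $[s,s+\eta]$,

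$$x(t)=z(t)+(t-s)\omega,\qquad \dot z=u(t)\sum_m\psi_{\alpha,m}(t-s)Z_{\alpha,m}(z). \tag{4}$$

Indeed, the equation for $z$ fixes every point of the hyperplane outside $\Sigma_\alpha$, and so it preserves $\Sigma_\alpha$. The curve (4) therefore stays in $G_\alpha$ and solves (3), and uniqueness applies.

We call $(\alpha,s)$ a *passage* of the trajectory. Different passages occupy disjoint closed intervals of length $\eta$. Between them, $\dot x=\omega$. By (G3), each gap between passages has length at most $\tau$. Consecutive passages use different gates, since the coordinate $\theta$ of the gate just left keeps increasing during the gap.

A triple $\sigma=(\alpha,s,m)$ is called a *stage*. Its interval is $s+I_m$, and its functional is

$$\ell_\sigma(u)=\int u(t)\,\psi_{\alpha,m}(t-s)\,dt.$$

Only one term of (4) is present during a stage. Writing $e^{cZ}$ for the time-$c$ flow of $Z$, we get

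$$z(s+\theta_m)=e^{\ell_\sigma(u)Z_{\alpha,m}}\big(z(s+\theta_{m-1})\big). \tag{5}$$

Fix $u$ and $\mathcal X$, and call the trajectories starting from $\mathcal X$ at time $0$ *old*. A stage $(\alpha,s,m)$ is *occupied* if some old trajectory has the passage $(\alpha,s)$ and satisfies $Z_{\alpha,m}(z(s+\theta_{m-1}))\ne0$. Define

$$\mathcal N(u,\mathcal X)=\{v\in\mathcal V:\ \ell_\sigma(v)=0\text{ for every occupied stage }\sigma\}.$$

This is a closed linear subspace, which we abbreviate to $\mathcal N$. Let $\mathcal N_{[a,b]}=\mathcal N\cap C_c^\infty((a,b))$.

**Lemma 2.** *If $v\in\mathcal N$, each old trajectory has the same passages under $u+v$ as under $u$. Its positions at the ends of all stages and passages are unchanged, and so is its position at time $1$. In particular, part 1 of Theorem 1 holds.*

*Proof.* The two trajectories agree for $t\le0$. Suppose they agree at the start $s$ of a passage. By (5) and induction on $m$, they agree at every time $s+\theta_m$. For either the stage is occupied and $\ell_\sigma(u+v)=\ell_\sigma(u)$, or the point is a zero of $Z_{\alpha,m}$. By continuity they agree at $s+\eta$, and hence up to the start of the next passage.

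Induction over passages shows that they agree in every gap, and in particular at some time after $1$. Both controls vanish after time $1$, so they agree at time $1$. The occupied stages are the same for both controls, which gives $\mathcal N(u+v,\mathcal X)=\mathcal N(u,\mathcal X)$. ∎

The next lemma lets one scalar control act on any unoccupied stage, however many old samples are moving at that time.

**Lemma 3.** *Let $\sigma=(\alpha,s,m)$ be unoccupied, with $s+I_m\subset(0,1)$. There is $v_\sigma\in\mathcal N\cap C_c^\infty(s+I_m)$ with $\ell_\sigma(v_\sigma)=1$.*

*Proof.* In $[0,1]$, the end points of the intervals of occupied stages have only finitely many accumulation points. Choose a nonempty open interval $J\subset s+I_m$ containing none of these end points. The interval of an occupied stage then either misses $J$ or contains it, and at most $|\mathcal X|$ occupied stages are of the second kind. List these and $\sigma$ as distinct triples $(\alpha_i,s_i,m_i)$.

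It suffices to show that their functionals are linearly independent on $C_c^\infty(J)$. Up to positive constants, their densities on $J$ are $e^{\phi_i}$, where

$$\phi_i(t)=-\frac{\alpha_i}{t-a_i}+\frac{\alpha_i}{t-b_i},\qquad (a_i,b_i)=s_i+I_{m_i}.$$

The rational function $\phi_i$ determines its triple: the residues give $\alpha_i$, the difference $b_i-a_i=\eta2^{-m_i}$ gives $m_i$, and then $a_i$ gives $s_i$. For $i\ne k$, the function $\phi_i-\phi_k$ is therefore nonzero. It vanishes at infinity, so it has a pole, and its derivative has a double pole.

We finish with the classical argument for independence of exponentials. Suppose there is a nontrivial relation $\sum r_ie^{\phi_i}=0$ on $J$ with rational functions $r_i$ as coefficients. Take one with the fewest nonzero terms. It has at least two, and we may assume $r_1=1$ and $r_2\ne0$. Dividing by $e^{\phi_1}$ and differentiating gives a shorter relation, whose coefficients must all vanish. Thus

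$$(\phi_2-\phi_1)'=-r_2'/r_2.$$

The right side has only simple poles, a contradiction. ∎

### 4.3 Moving One Sample

**Lemma 4 (One passage).** *Let $x\notin\mathcal X$, and let $(\alpha,s)$ be a passage of its trajectory with $0\le s<\bar s\le1$, where $\bar s=s+\eta$. Let $P\subset\Sigma_\alpha$ be the finite set of $z$-coordinates at time $\bar s$ of the old trajectories that have the same passage. Then:*

- *(a) $d\varphi_{0,\bar s}(u,x)\,\mathcal N_{[s,\bar s]}\supset H_\alpha$.*
- *(b) For every $z^*\in\Sigma_\alpha\setminus P$, some $v\in\mathcal N_{[s,\bar s]}$ satisfies $\varphi_{0,\bar s}(u+v,x)=z^*+\eta\omega$.*

*Proof.* Let $z(t)$ be the coordinate of the trajectory of $x$. Distinct trajectories do not meet, so $z(\bar s)\notin P$.

Call $Z\in\mathcal Z_\alpha$ *free* if its support misses $P$. The free fields span $H_\alpha$ at every point of $\Sigma_\alpha\setminus P$. Suppose $Z$ is free. The old trajectories with this passage approach $P$ as $t\to\bar s$, so the stage $\sigma=(\alpha,s,m)$ is unoccupied for all large $m$ with $Z_{\alpha,m}=Z$. For these $m$, Lemma 3 provides $v_\sigma$. By (5), adding $c\,v_\sigma$ to the control amounts to applying $e^{cZ}$ at the end of that stage.

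Let $\Phi_{t,t'}$ be the flow of the $z$-equation in (4) under the control $u$. By Grönwall's inequality,

$$\|\Phi_{t,t'}-\mathrm{id}\|_{C^1}\to0\qquad\text{as }t,t'\to\bar s. \tag{6}$$

(a) For a free $Z$ and infinitely many $m$, the image in question contains

$$D\Phi_{s+\theta_m,\bar s}\;Z\big(z(s+\theta_m)\big).$$

By (6), these vectors tend to $Z(z(\bar s))$. The image is a linear subspace of $\mathbb R^n$, so it contains all these limits, and they span $H_\alpha$.

(b) The flows of the free fields preserve $\Sigma_\alpha\setminus P$, and their orbits in this set are open. The set is connected, being an open convex set of dimension $n-1\ge2$ with finitely many points removed. Hence a finite composition of such flows takes $z(\bar s)$ to $z^*$. Append $n-1$ free fields that form a basis at $z^*$, with times $b\in\mathbb R^{n-1}$. This gives a map

$$F(b)=e^{c_NZ^N}\circ\cdots\circ e^{c_1Z^1}\big(z(\bar s)\big),$$

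where the last $n-1$ times $c_l$ are the entries of $b$ and the others are fixed. It satisfies $F(0)=z^*$ and is a diffeomorphism on a neighborhood of a small closed ball $B$ centered at $0$.

Choose large indices $m_1<\dots<m_N$ with $Z_{\alpha,m_l}=Z^l$. Put $\sigma_l=(\alpha,s,m_l)$ and $t_l=s+\theta_{m_l}$. Under the control $u+\sum_lc_lv_{\sigma_l}$, the $z$-coordinate at time $\bar s$ is

$$\tilde F(b)=\Phi_{t_N,\bar s}\circ e^{c_NZ^N}\circ\Phi_{t_{N-1},t_N}\circ\cdots\circ\Phi_{t_1,t_2}\circ e^{c_1Z^1}\big(z(t_1)\big).$$

By (6), $\tilde F\to F$ uniformly on $B$ as $m_1\to\infty$. For large $m_1$, the Brouwer degree of $\tilde F$ on $B$ at $z^*$ equals that of $F$, which is $\pm1$. So $\tilde F$ takes the value $z^*$. ∎

**Lemma 5 (Two passages).** *If $x\notin\mathcal X$ and $[a,b]\subset[0,1]$ has length at least $5\tau$, then $d\varphi_{0,b}(u,x)\,\mathcal N_{[a,b]}=\mathbb R^n$.*

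*Proof.* Since $3\eta+2\tau<5\tau$, the interval contains two consecutive passages $(\alpha,s)$ and $(\beta,s')$. Their gates differ, so (G1) provides $\xi\in H_\alpha\setminus H_\beta$. By Lemma 4(a), a variation supported in the first passage produces $\xi$ at time $s+\eta$.

Afterwards this vector evolves by $\dot\xi=u\,Dg(x(t))\,\xi$. It is constant in the gap, and its class modulo $H_\beta$ is constant during the second passage. At time $s'+\eta$ it therefore still lies outside $H_\beta$. By Lemma 4(a), variations supported in the second passage produce all of $H_\beta$ at that time. Together they produce $\mathbb R^n$, and $D\varphi_{s'+\eta,b}$ is invertible. ∎

*Proof of Theorem 1.* Part 1 is Lemma 2. Part 2 follows from Lemma 5, because $5\tau<\frac13$.

For part 3, let $\tilde x\notin\mathcal X$ be the point with $\varphi(u,\tilde x)=\bar y$. Let $O$ be the complement of the closure of the union of the gates. By (G2), a trajectory lies in $O$ just after the end of each passage, and these ends are less than $2\tau$ apart. We can therefore choose

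$$t_-\in[5\tau,7\tau],\qquad t_+\in[1-7\tau,1-5\tau]$$

with $\varphi_{0,t_-}(u,x)\in O$ and $\varphi_{0,t_+}(u,\tilde x)\in O$. Note that $t_+-t_-\ge1-14\tau=2n\tau$.

*Step 1: adjusting the two ends.* Consider the maps

$$\mathcal N_{[0,t_-]}\ni v\mapsto\varphi_{0,t_-}(u+v,x),\qquad \mathcal N_{[t_+,1]}\ni v\mapsto\varphi_{1,t_+}(u+v,\bar y).$$

The derivative of the second at $v=0$ is $-(D\varphi_{t_+,1})^{-1}d\varphi(u,\tilde x)$. By Lemma 5, both derivatives are onto, so both images contain nonempty open subsets of $O$.

Let $W$ be the set of points $x'(t)-t\omega$, where $x'(\cdot)$ is an old trajectory and $t\in[0,1]$ is the end of one of its passages. This set is finite. We can thus choose $v_-\in\mathcal N_{[0,t_-]}$ and $v_+\in\mathcal N_{[t_+,1]}$ with

$$\varphi_{0,t_-}(u+v_-,x)=w+t_-\omega\in O,\qquad \varphi_{1,t_+}(u+v_+,\bar y)=w'+t_+\omega\in O,$$

where neither $w_1$ nor $w'_1$ is the first coordinate of a point of $W$. Consequently, none of the points

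$$w^{(k)}=(w'_1,\dots,w'_k,w_{k+1},\dots,w_n),\qquad 0\le k\le n,$$

belongs to $W$. Write $\gamma_k(t)=w^{(k)}+t\omega$.

*Step 2: changing one coordinate at a time.* Under $u+v_-$, the trajectory of $x$ is at $\gamma_0(t_-)$ at time $t_-$. We treat its later passages in order and apply Lemma 4(b) to each, using the control constructed so far. By Lemma 2, neither $\mathcal N$ nor $W$ changes in this process.

Suppose the trajectory begins a passage $(\alpha,s)$ at the point $\gamma_k(s)$.

- If $k<n$ and the gate has type $k+1$, make it exit at $\gamma_{k+1}(s+\eta)$.
- Otherwise, make it exit at $\gamma_k(s+\eta)$.

The required coordinate $z^*$ is $\gamma_{k+1}(s)$ in the first case and $\gamma_k(s)$ in the second. It lies in $\Sigma_\alpha$, in the first case because $\Sigma_\alpha+\mathbb Re_{k+1}=\Sigma_\alpha$. It lies outside $P$ because no $w^{(l)}$ belongs to $W$. Lemma 4(b) therefore applies.

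While the index $k$ is unchanged, the trajectory has the same passages as the straight line $\gamma_k$ and agrees with it in the gaps. By (G3), each increase of the index is completed within time $\tau+\eta<2\tau$. The trajectory thus reaches $\gamma_n$ before time $t_+$.

Continue to apply the second rule to all passages that start before $t_+$. They also end before $t_+$, because $\gamma_n(t_+)\in O$. At time $t_+$, the trajectory is then at $w'+t_+\omega$.

Let $v$ be the sum of $v_-$, $v_+$ and the finitely many corrections of Step 2. It is smooth and belongs to $\mathcal N$. On $[t_+,1]$ it equals $v_+$, so $\varphi(u+v,x)=\bar y$. ∎

### 4.4 Tangent Steps That Forget

*Proof of Theorem 2.* Since the model is autonomous, it is nonsingular of degrees $1$ and $2$ on each third of $[0,1]$. For $v$ supported in the middle third, put

$$X_v(z)=d\varphi_{1/3,2/3}(u,z)\,v.$$

We claim that, for a dense set of points $z$, some $v$ satisfies $X_v(z)=0$ and $DX_v(z)\ne0$.

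Otherwise, there is an open ball on which $X_v(z)=0$ always implies $DX_v(z)=0$. After shrinking the ball, choose $v_1,\dots,v_n$ such that the $X_{v_k}$ form a basis at each of its points. For any $v$, write $X_v=\sum_kc_kX_{v_k}$ with smooth functions $c_k$. At any point $z_0$ of the ball, apply the implication to $v-\sum_kc_k(z_0)v_k$. It gives

$$\sum_kX_{v_k}(z_0)\,Dc_k(z_0)=0,$$

so every $c_k$ is constant. For two distinct points $z,z'$ of the ball, the map $v\mapsto(X_v(z),X_v(z'))$ then has rank at most $n$. This contradicts nonsingularity of degree $2$ and proves the claim.

Take such $z$ and $v$, and a vector $\zeta$ with $DX_v(z)\zeta\ne0$. Let $x=\varphi_{1/3,0}(u,z)$. These points $x$ are dense as well. Choose $w_-$, supported in the first third, with $d\varphi_{0,1/3}(u,x)\,w_-=\zeta$. Then choose $w_+$, supported in the last third, so that $w=w_-+w_+$ lies in $\ker d\varphi(u,x)$. The variation $v$ lies in this kernel too.

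By the chain rule,

$$d\varphi(u+hw,x)\,v=M(h)\,X_v\big(\varphi_{0,1/3}(u+hw,x)\big),$$

where $M(h)$ is the invertible spatial derivative of the flow over the last third. Differentiating at $h=0$ and using $X_v(z)=0$ gives

$$d^2\varphi(u,x)(v,w)=M(0)\,DX_v(z)\,\zeta\ne0.$$

By polarization, $d^2\varphi(u,x)(\delta u,\delta u)\ne0$ for at least one $\delta u\in\{v,w,v+w\}$. Taylor's formula completes the proof. ∎

## 5 Summary and Future Work

Strong memorization of degree $q$ requires at least $qn_o$ controls in any model that can be switched off. With a drift, one control suffices for all $q$ at once in every dimension $n\ge3$. The same model learns each new sample by a straight step with no forgetting. Theorem 2 shows that arbitrary tangent directions cannot serve this purpose.

The result is qualitative. The amplitudes $\varepsilon_{\alpha,m}$ decay rapidly, and we give no bound on the size of the updates or on the convergence of projected gradient descent. The field $g$ is smooth but not analytic. We do not know whether strong memorization of every degree can hold for an analytic model, together with (A1), or in the plane with the identity readout.

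## References

[1] E. Bayram, M.-A. Belabbas, and T. Başar, "Geometric foundations of tuning without forgetting in neural ODEs," arXiv:2509.03474, 2025.

[2] E. Bayram, S. Liu, M.-A. Belabbas, and T. Başar, "Control theoretic approach to fine-tuning and transfer learning," arXiv:2404.11013, 2024.

[3] C. Cuchiero, M. Larsson, and J. Teichmann, "Deep neural networks, generic universal interpolation, and controlled ODEs," *SIAM J. Math. Data Sci.*, vol. 2, 2020.

[4] A. Agrachev and A. Sarychev, "Control in the spaces of ensembles of points," *SIAM J. Control Optim.*, vol. 58, 2020.

[5] A. Agrachev and C. Letrouit, "Generic controllability of equivariant systems and applications to particle systems and neural networks," arXiv:2404.08289, 2024.

[6] E. D. Sontag, "Universal nonsingular controls," *Systems Control Lett.*, vol. 19, 1992.

[7] Y. Chitour, F. Jean, and E. Trélat, "Singular trajectories of control-affine systems," *SIAM J. Control Optim.*, vol. 47, 2008.

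[8] A. Lerario, L. Rizzi, and D. Tiberio, "A sub-Riemannian endpoint map with no regular values," arXiv:2609.05991, 2026.

[9] P. Marion, Y.-H. Wu, M. E. Sander, and G. Biau, "Implicit regularization of deep residual networks towards neural ODEs," arXiv:2309.01213, 2023.

[10] M. A. Bennani, T. Doan, and M. Sugiyama, "Generalisation guarantees for continual learning with orthogonal gradient descent," arXiv:2006.11942, 2020.

[11] V. Maiorov and A. Pinkus, "Lower bounds for approximation by MLP neural networks," *Neurocomputing*, vol. 25, 1999.

[12] H. J. Sussmann, "Orbits of families of vector fields and integrability of distributions," *Trans. Amer. Math. Soc.*, vol. 180, 1973.

[13] Q. Liu, Q. Lü, and E. Zuazua, "Autonomous flows: Exact finite interpolation and uniform approximation obstructions," arXiv:2609.14002, 2026.
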